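# Exact Partial Disentanglement via Mechanism Sparsity: Twin Factors, Nested Targets and Markovian Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Lachapelle et al. (2024) proved that fitting a sparse latent graph identifies conditionally independent factors up to a graph-preserving map. Their bound lets a factor mix with any factor whose neighborhood contains its own. We show that this bound is not tight and determine the exact one, for every graph and under a strictly weaker influence assumption. Only *twins*, that is, factors with identical neighborhoods, can remain entangled, and a factor that has a parent can mix only with its own twins. Complete disentanglement is therefore guaranteed if and only if the graph has no twins. We then treat Markovian dynamics without auxiliary variables, which their nonparametric theorem excludes. When the mechanisms vary separately, and with no parametric restriction on the learned model, the remaining ambiguity is exactly a rotation among Gaussian twins. For one-parameter exponential families this requires a tail condition, whose exponent we show to be optimal.

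**Keywords:** identifiability, mechanism sparsity, causal representation learning, nonlinear independent component analysis

## 1. Introduction

Causal representation learning seeks to recover latent factors $z$, and the graph relating them, from observations $x=f(z)$ with $f$ unknown and nonlinear. Independence of the factors is not enough for this (Hyvärinen and Pajunen, 1999). Mechanism sparsity adds the requirement that the factors depend on few auxiliary variables and few past factors. Its nonparametric theory is due to Lachapelle et al. (2024), cited below as [L].

The main results of [L], Theorems 1–3, bound the entanglement left in any sparse model that fits the data. They leave two questions open.

First, is the bound attained? For interventions with nested targets, for instance, it allows a full triangular mixing.

Second, what happens for Markovian dynamics without auxiliary variables? There the influence assumption of [L] fails as soon as the graph has two edges [L, Remark 7]. The substitute, [L, Theorem 5], requires the true and the learned model to lie in the same known one-parameter exponential family.

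**Summary of contributions.**

1. Under a strictly weaker hypothesis than that of [L, Theorems 1–3], we prove a stronger conclusion (Theorem 1).
2. We show that the new bound is attained for every graph (Theorem 2). This gives a necessary and sufficient graphical criterion for complete disentanglement (Corollary 1).
3. We prove a nonparametric theorem that covers Markovian dynamics and lists all sparse models that fit the data (Theorem 3). It applies to additive noise models with any mixture of Gaussian and non-Gaussian coordinates, under mild conditions on the noise (Corollary 2).
4. We show that the tail exponent in Theorem 3 cannot be lowered (Example 3).

**Overview.** Section 2 fixes the setting. Section 3 determines the exact entanglement graph, and Section 4 treats Markovian dynamics. Section 5 discusses earlier work. Appendix A proves the probabilistic lemma used in Section 4.

**Notation.** A binary matrix is identified with its support, and $\|\cdot\|_0$ counts nonzero entries. The standard basis vectors are $e_j$. Numbered items of [L] refer to the journal version.

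## 2. Problem Setting, Entanglement Graphs & Twins

### 2.1 The Latent Model

A *context* is a triple $c=(t,z^{<t},a^{<t})$ with $1\le t\le T$, past factors in $\mathbb R^d$, and observed auxiliary variables in $\mathcal A\subseteq\mathbb R^{d_a}$. A *model* $\theta=(f,p,G)$ always satisfies Assumptions 1–4 of [L], with positive densities:

- **Observations.** $x^t=f(z^t)+n^t$, where $f$ is a $C^1$ diffeomorphism from $\mathbb R^d$ onto a closed image. The $n^t$ are independent $\mathcal N(0,\sigma^2I)$ noises with $\sigma\ge0$ known.
- **Conditional independence.** Given $c$, the vector $z^t$ has density $p(z\mid c)=\prod_i p_i(z_i\mid c)>0$.
- **Graph.** $G=[G^z,G^a]$, and $p_i$ depends on the history of $z_j$ only if $(i,j)\in G^z$, and on that of $a_\ell$ only if $(i,\ell)\in G^a$.
- **Smoothness.** Each $p_i$ is $C^2$ in its continuous arguments. If $a$ is continuous, $\mathcal A$ is the closure of its interior.

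Write $q=\log p$ and $q_i=\log p_i$. Let $\nabla q(z\mid c)$ be the gradient in $z$, and let $H^\tau(z\mid c)_{ij}=\partial^2q/\partial z_i\,\partial z_j^\tau$ for $\tau<t$.

### 2.2 Entanglement Maps and Observational Equivalence

Two models are *observationally equivalent*, written $\theta\sim_{\rm obs}\hat\theta$, if they give the same law of $x^{\le T}$ for every $a^{<T}$. By [L, Section 2.4 and Proposition 2], this holds if and only if $f$ and $\hat f$ have the same image and the *entanglement map* $v=f^{-1}\circ\hat f$ satisfies

$$\hat p(\hat z\mid\hat c)=p(v(\hat z)\mid c)\,|\det Dv(\hat z)|.\tag{1}$$

Here and below, $c$ is obtained from $\hat c$ by applying $v$ to each past state. Comparing two contexts removes the determinant:

$$\hat q(\hat z\mid\hat c)-\hat q(\hat z\mid\hat c')=q(v(\hat z)\mid c)-q(v(\hat z)\mid c').\tag{2}$$

The *entanglement graph* $V$ has $V_{ik}=1$ when $\partial_kv_i\not\equiv0$. Disentanglement is *complete* when $V$ is a permutation matrix. To *relabel* is to permute the learned factors.

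### 2.3 Twins and the Known Guarantee

We fix which graphs are regularized: $G^a$, $G^z$, or both. From now on $G$, $\hat G$, "parent" and "child" refer to the regularized graphs only. An unregularized graph is unrestricted.

**Definition 1 (Neighborhood order and twins).** Write $i\preceq k$ if every parent of factor $i$ is a parent of $k$ and every child of $i$ is a child of $k$. Write $i\sim k$ if $i\preceq k$ and $k\preceq i$. Distinct factors with $i\sim k$ are *twins*. A matrix $C$ is *preserving* if $C_{ik}\ne0$ implies $i\preceq k$.

Preserving matrices form an algebra containing $I$, so the inverse of an invertible one is preserving.

The *sufficient influence* assumptions of [L] (Assumptions 6–8) require the following for almost every $z$, for whichever graphs are regularized.

- **(SI-a)** For each $\ell$, the derivatives, or the differences, of $\nabla q(z\mid c)$ with respect to the variables $a_\ell^\tau$ span all vectors supported on the children of $a_\ell$.
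- **(SI-z)** The matrices $H^\tau(z\mid c)$ with $z^\tau=z$ span all matrices supported on $G^z$.

Suppose these hold, $\theta\sim_{\rm obs}\hat\theta$ and $\|\hat G\|_0\le\|G\|_0$. Theorems 1–3 and Proposition 6 of [L] then give, after relabeling, that $\hat G=G$ and $V$ is preserving. Their criterion for complete disentanglement is that no two distinct factors are comparable under $\preceq$.

## 3. Exact Partial Disentanglement via Mechanism Sparsity

We state the exact bound (Section 3.1) and the resulting criterion (Section 3.2), prove them (Section 3.3), and give examples (Section 3.4).

### 3.1 Nonparametric Identifiability up to Twins

Sparsity makes $v$ block triangular. But $v$ also carries a product law to a product law in every context, and this removes most of the off-diagonal blocks. The following graph records those that survive.

**Definition 2 (Exact entanglement graph).** Set $V^\star_{ik}=1$ if and only if

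- $i\sim k$, or
- $i\preceq k$, and $i$ has a twin and no parent.

**Theorem 1 (Disentanglement up to twins).** Let $\theta$ and $\hat\theta$ be models. Assume that

1. **[Observational equivalence]** $\theta\sim_{\rm obs}\hat\theta$;
2. **[No cancellation]** $\theta$ is cancellation-free on all continuous vector fields (Definition 3);
3. **[Sparsity]** $\|\hat G\|_0\le\|G\|_0$.

Then, after relabeling, $\hat G=G$ and $V\subseteq V^\star$.

The second hypothesis follows from sufficient influence (Lemma 1) and is strictly weaker (Example 2). The conclusion cannot be improved, even under sufficient influence.

**Theorem 2 (The bound is attained).** For every graph $G$ there are observationally equivalent models $\theta$ and $\hat\theta$, both with graph $G$, such that $\theta$ satisfies sufficient influence and $V=V^\star$. The auxiliary variables can be taken continuous or discrete.

### 3.2 Graphical Criterion for Complete Disentanglement

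If $G$ has no twins, then $V^\star=I$. Otherwise $V^\star$ has more than $d$ nonzero entries. The two theorems therefore give the following.

**Corollary 1 (Necessary and sufficient criterion).** The hypotheses of Theorem 1 imply complete disentanglement for all true models with graph $G$ if and only if $G$ has no twins. The same holds with sufficient influence in place of the second hypothesis.

### 3.3 Proofs of Theorems 1 & 2 and the No-Cancellation Assumption

**Definition 3 (No cancellation).** Let $\mathcal F$ be a set of continuous vector fields on $\mathbb R^d$. The model $\theta$ is *cancellation-free on $\mathcal F$* if the following hold for all $\alpha,\beta\in\mathcal F$, for whichever graphs are regularized.

- **(a)** Fix $\ell$. If $\alpha(z)^\top[\nabla q(z\mid c)-\nabla q(z\mid c')]=0$ for all $z$ and all $c,c'$ differing only in $a_\ell^{<t}$, then $\alpha_i\equiv0$ whenever $(i,\ell)\in G^a$.
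- **(z)** If $\alpha(z)^\top H^\tau(z\mid c)\,\beta(z^\tau)=0$ for all $z,c,\tau$, then $\alpha_i(z)\beta_j(z)=0$ for all $z$ and all $(i,j)\in G^z$.

**Lemma 1.** Sufficient influence implies that $\theta$ is cancellation-free on all continuous vector fields.

*Proof.* Under the premise of (a), $\alpha(z)$ is orthogonal to the differences in (SI-a). If $a$ is continuous, it is also orthogonal to the derivatives, first at interior points of $\mathcal A^t$ and then everywhere by continuity. Under the premise of (z), set $z^\tau=z$. By (SI-z), $\alpha(z)^\top e_ie_j^\top\beta(z)=0$ for $(i,j)\in G^z$. Both conclusions thus hold for almost every $z$, and for all $z$ by continuity. ∎

The next lemma adapts the permutation and connectedness arguments of [L] to the weaker hypothesis. Put $A(z)=Dv(v^{-1}(z))$, with columns $A_k(z)$.

**Lemma 2 (Sparsity gives a preserving Jacobian).** Suppose that $\theta\sim_{\rm obs}\hat\theta$, that $\|\hat G\|_0\le\|G\|_0$, and that $\theta$ is cancellation-free on $\{A_1,\dots,A_d\}$. Then, after relabeling, $\hat G=G$ and $A(z)$ is preserving for all $z$.

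*Proof.* Differentiate (2) in $\hat z_k$. With $z=v(\hat z)$,

$$\partial_k\hat q_k(\hat z_k\mid\hat c)-\partial_k\hat q_k(\hat z_k\mid\hat c')=A_k(z)^\top[\nabla q(z\mid c)-\nabla q(z\mid c')].$$

If $(k,\ell)\notin\hat G^a$, the left side vanishes when the contexts differ only in $a_\ell^{<t}$. If $(k,l)\notin\hat G^z$, it does not depend on the entry $\hat z_l^\tau$ of $\hat c$. Differentiating in that entry gives $A_k(z)^\top H^\tau(z\mid c)A_l(z^\tau)=0$. By Definition 3, for every $z$,

$$\begin{aligned}(i,\ell)\in G^a,\ A_{ik}(z)\ne0&\ \Longrightarrow\ (k,\ell)\in\hat G^a,\\ (i,j)\in G^z,\ A_{ik}(z)A_{jl}(z)\ne0&\ \Longrightarrow\ (k,l)\in\hat G^z.\end{aligned}\tag{3}$$

Some term in the expansion of $\det A(0)$ is nonzero, so we can relabel to give $A(0)$ a nonzero diagonal. Then (3) gives $G\subseteq\hat G$, and sparsity gives $\hat G=G$.

Let $Z$ be the set of $z$ at which $A(z)$ is preserving. It is closed. Let $Z'$ be the set of $z$ for which some permutation $\pi$ has $\pi(j)\sim j$ and $A_{j\pi(j)}(z)\ne0$ for all $j$. It is open and contains $0$. Since $\mathbb R^d$ is connected, it suffices to show that $Z=Z'$.

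Let $z\in Z$. The determinant expansion gives $\pi$ with $A_{j\pi(j)}(z)\ne0$, hence $j\preceq\pi(j)$, for all $j$. Following the cycles of $\pi$ gives $j\sim\pi(j)$. So $z\in Z'$.

Let $z\in Z'$ and $A_{ik}(z)\ne0$. By (3), every auxiliary parent of $i$ is a parent of $k$. If $(i,j)\in G^z$, then (3) gives $(k,\pi(j))\in G^z$, and so $(k,j)\in G^z$ because $\pi(j)\sim j$. If $(j,i)\in G^z$, then $(\pi(j),k)\in G^z$, and so $(j,k)\in G^z$. Hence $i\preceq k$, and $z\in Z$. ∎

**Proof of Theorem 1.** Relabel as in Lemma 2. Then $Dv$ and $D(v^{-1})$ are preserving everywhere.

Let $S$ be a set of factors that is upward closed for $\preceq$. Then $v_S$ depends only on $\hat z_S$, and $(v^{-1})_S$ only on $z_S$. So $v_S$ is a diffeomorphism of $\mathbb R^S$, and it carries the marginal law of $\hat z_S$ to that of $z_S$:

$$\prod_{i\in S}\hat p_i(\hat z_i\mid\hat c)=\prod_{i\in S}p_i(v_i(\hat z)\mid c)\cdot|\det Dv(\hat z)_{S,S}|.$$

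Fix a class $B$ of $\sim$ and let $S=\{k:k\succeq B\}$. Both $S$ and $S\setminus B$ are upward closed, and $Dv_{S,S}$ is block triangular with respect to $B$ and $S\setminus B$. Dividing the identities for these two sets gives

$$\prod_{i\in B}\hat p_i(\hat z_i\mid\hat c)=\prod_{i\in B}p_i(v_i(\hat z)\mid c)\cdot|\det Dv(\hat z)_{B,B}|.\tag{4}$$

*Case 1: the factors in $B$ have a parent.* Comparing (4) in two contexts shows that

$$\sum_{i\in B}\big[q_i(v_i(\hat z)\mid c)-q_i(v_i(\hat z)\mid c')\big]$$

depends only on $\hat z_B$. Fix $k\notin B$ and define a continuous field by $\alpha_i=A_{ik}$ for $i\in B$ and $\alpha_i=0$ otherwise. Differentiating in $\hat z_k$ gives

$$\alpha(z)^\top[\nabla q(z\mid c)-\nabla q(z\mid c')]=0\quad\text{for all }z,c,c'.$$

If $B$ has an auxiliary parent, condition (a) gives $\alpha\equiv0$. If $B$ has a latent parent $j$, differentiate in $z^\tau$ to get $\alpha^\top H^\tau\equiv0$. Condition (z) with $\beta=e_j$ then gives $\alpha\equiv0$. So $v_B$ depends only on $\hat z_B$.

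*Case 2: $B=\{i\}$.* By (4), $\partial_iv_i$ never vanishes, so it has constant sign. Let $F$ and $\hat F$ be the distribution functions of $p_i(\cdot\mid c)$ and $\hat p_i(\cdot\mid\hat c)$ in one fixed context. If the sign is negative, replace $F$ by $1-F$. Then (4) says that $F(v_i(\hat z))-\hat F(\hat z_i)$ does not depend on $\hat z_i$. Since $\hat F$ sweeps out $(0,1)$ while $F$ stays in $(0,1)$, this difference is zero. So $v_i$ depends only on $\hat z_i$.

In the remaining case, $B$ has no parent and at least two elements. The rows of $V^\star$ indexed by $B$ then allow every $k\succeq B$, and Lemma 2 suffices. ∎

**Proof of Theorem 2.** Take $T=3$ and $f=\mathrm{id}$, with $\mathcal A=\mathbb R^{d_a}$ or $\mathcal A=\{0,\dots,d\}^{d_a}$. Let $p(\cdot\mid c)=\mathcal N(\mu(c),I)$, where $\mu=0$ for $t\le2$ and, for $t=3$,

$$\mu_i(c)=\sum_{j:(i,j)\in G^z}z_j^{t-1}\,(z_j^{t-2})^i+\sum_{\ell:(i,\ell)\in G^a}(a_\ell^{t-1})^i.$$

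The sum belonging to an unregularized graph is omitted. The entries of $H^{t-1}$ on $G^z$ are distinct monomials in $z^{t-2}$, which gives (SI-z). A Vandermonde determinant gives (SI-a).

For each class $B$ choose an orthogonal matrix $O_B$ with no zero entry. One can take a rotation by $\pi/4$ when $|B|=2$, and $I-\frac2{|B|}\mathbf 1\mathbf 1^\top$ otherwise. If $B$ has a parent or is a singleton, put $v_B(\hat z)=O_B\hat z_B$. Otherwise put

$$v_B(\hat z)=O_B\,R\Big(\sum_{k\succeq B,\ k\notin B}\hat z_k\Big)\,\hat z_B,$$

where $R(\omega)$ rotates the first two coordinates of $B$ by the angle $\omega$.

This map can be inverted class by class, starting from the maximal classes. Its Jacobian is block triangular with orthogonal diagonal blocks. So $v$ is a diffeomorphism with $|\det Dv|=1$.

At $\hat z=0$ the diagonal blocks are the matrices $O_B$. Now let $B$ be a class of the second kind and $k\succeq B$ with $k\notin B$. At the point where $\hat z_B=e_1$ and all other coordinates vanish, $\partial_kv_B=O_Be_2$, which has no zero entry. Hence $V=V^\star$.

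Let $\hat f=v$ and define $\hat p$ by (1). Since $\mu_B=0$ when $B$ has no parent,

$$\|v(\hat z)-\mu(c)\|^2=\sum_B\|\hat z_B-O_B^\top\mu_B(c)\|^2.$$

So $\hat p$ is Gaussian with identity covariance, and it factorizes. Its mean on $B$ involves only the auxiliary parents of $B$ and the past values of $v_j$ for latent parents $j$ of $B$. Each such $v_j$ involves only coordinates $k\succeq j$, and these are again parents of $B$. Thus $\hat p$ follows $G$. ∎

### 3.4 Examples

**Example 1 (Nested targets).** Let $z_i$ have parents $a_1,\dots,a_i$, and regularize $G^a$. The bound of [L] allows $d(d-1)/2$ off-diagonal dependencies, while Theorem 1 allows none. More generally, with $m$ auxiliary variables Corollary 1 accommodates $2^m$ factors. By Sperner's theorem, the criterion of [L] accommodates $\binom m{\lfloor m/2\rfloor}$.

**Example 2 (Fewer regimes than edges).** Let $G^z$ be the full lower triangular graph, and regularize only $G^z$. Take unit-variance Gaussian mechanisms with means $\mu_i=\sum_{j\le i}a^{i+j}z_j^{t-1}$, where the scalar regime $a$ ranges over $\{1,\dots,2d-1\}$. There are only $2d-1$ distinct nonzero Hessians for $d(d+1)/2$ edges, so (SI-z) fails when $d\ge3$.

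The premise of (z), at $z^\tau=z$, forces the polynomial $\sum_{j\le i}\alpha_i\beta_ja^{i+j-2}$ to vanish identically. Suppose one of its terms is nonzero. Take the largest $i$ with $\alpha_i\ne0$, and then the largest $j\le i$ with $\beta_j\ne0$. This pair gives the only term of top degree, a contradiction. So Theorem 1 applies and gives complete disentanglement.

## 4. Exact Partial Disentanglement for Markovian Dynamics

Definition 3 is easier to satisfy when $\mathcal F$ is small. We now give conditions under which conditional independence makes $v$ linear in suitable coordinates, so that constant fields suffice. The results hold with or without auxiliary variables, and with or without the Markov property.

### 4.1 Normal Scores and Separate Variation

Fix a reference context $c_0$. The *normal score* of factor $j$ is $u_j=\Phi^{-1}(F_j(z_j))$, where $F_j$ and $\Phi$ are the distribution functions of $p_j(\cdot\mid c_0)$ and $\mathcal N(0,1)$. This elementwise $C^3$ change of variables turns a model into a model with the same graph. For the learned model we use the corresponding context $\hat c_0$.

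**Definition 4 (Gaussian classes).** Write $i\approx j$ if $i=j$, or if in every context $u_i$ and $u_j$ are Gaussian with equal variances. Let $\mathcal F_{\rm rot}$ be the set of constant vector fields, in normal scores, whose support lies in one class of $\approx$.

Let $\mathcal W$ be the closure, in the topology of pointwise convergence, of the span of the constants and the functions $q(\cdot\mid c)-q(\cdot\mid c')$. A *private statistic* of factor $j$ is a $C^1$ function $s$ such that $z\mapsto s(z_j)$ belongs to $\mathcal W$. It is *regular* if $s'\ne0$ on a dense set. A random variable $X$ is *light-tailed* if $\mathbb E\exp(|X|^{1+\varepsilon})<\infty$ for some $\varepsilon>0$.

**Assumption 1 (Separate variation).** Each factor $j$ satisfies at least one of the following.

- **(V1)** It has a regular private statistic $s$ such that $s(z_j)$ is light-tailed in context $c_0$.
- **(V2)** It has private statistics $s,\tilde s$ such that $s$ is regular and $1,s,\tilde s$ are linearly independent.
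- **(V3)** For a dense set of $z$, some $C^2$ function $\phi\in\mathcal W$ has $\nabla\phi(z)=0$ and $\nabla^2\phi(z)=e_je_j^\top$.

Passing to normal scores does not affect these conditions.

**Remark 1 (Linearly independent mechanisms).** Put $r_i(y,c)=q_i(y\mid c)-q_i(y\mid c_0)$, with $c$ ranging over any chosen set of contexts. Let $U_i$ be the span of the functions $c\mapsto r_i(y,c)-r_i(y',c)$. If the sum of the $U_i$ is direct, then every $r_j(\cdot,c)$ is private.

Indeed, let $w$ be a finitely supported signed measure that annihilates $\mathcal W$. It has mass zero, so $g_i(c)=\int r_i(z_i,c)\,dw(z)$ defines an element of $U_i$. Also $\sum_ig_i=0$, so $g_j=0$. The claim follows by duality.

If moreover one $r_j(\cdot,c)$ is regular, then either (V2) holds or mechanism $j$ is a one-parameter exponential family on these contexts. In the second case, (V1) asks only for the tail bound.

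### 4.2 Identifiability up to Rotations of Gaussian Twins

**Theorem 3 (Nonparametric disentanglement allowing Markovian dynamics).** Let $\theta$ and $\hat\theta$ be models. Assume that

1. **[Observational equivalence]** $\theta\sim_{\rm obs}\hat\theta$;
2. **[Separate variation]** $\theta$ satisfies Assumption 1;
3. **[No cancellation]** in normal scores, $\theta$ is cancellation-free on $\mathcal F_{\rm rot}$;
4. **[Sparsity]** $\|\hat G\|_0\le\|G\|_0$.

Then, after relabeling, $\hat G=G$ and the normal scores satisfy $u=O\hat u$, where $O$ is orthogonal and

$$O_{ik}=0\quad\text{unless } i\sim k\text{ and }i\approx k.\tag{5}$$

Conversely, every orthogonal $O$ satisfying (5) arises from an equivalent model with graph $G$. Thus all sparse equivalent models are completely disentangled if and only if no two twins satisfy $i\approx k$.

For $G^z$, the third hypothesis holds whenever the entries $H^\tau_{ij}$, $(i,j)\in G^z$, computed in normal scores, are linearly independent as functions of all their arguments. The constraint $z^\tau=z$, which rules out Markovian models in (SI-z), is gone.

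### 4.3 Proof of Theorem 3

We use two lemmas. The second is proved in Appendix A.

**Lemma 3.** If a $C^1$ function $h:\mathbb R\to\mathbb R$ pushes a measure with continuous positive density to a measure with locally bounded density, then $h'$ has no zero. In particular, if $h$ pushes $\mathcal N(0,1)$ to itself, then $h=\pm\mathrm{id}$.

*Proof.* Suppose $h'(y)=0$. The interval $[y-\delta,y+\delta]$ has mass at least a constant times $\delta$, but its image has length $o(\delta)$. This is impossible. For the second claim, $h$ is monotone, and a monotone map is determined by the two distribution functions and its direction. ∎

**Lemma 4 (Independent additive statistics).** Let $T_1,\dots,T_n$ be independent with continuous positive densities on $\mathbb R$, and let $f_k,g_k\in C^1(\mathbb R)$. Suppose $X=\sum_kf_k(T_k)$ and $Y=\sum_kg_k(T_k)$ are independent and light-tailed. Then, for each $k$, the functions $1,f_k,g_k$ are linearly dependent.

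We also use the theorem of Darmois (1953) and Skitovich (1953): if the $\xi_k$ are independent and $\sum\alpha_k\xi_k$ is independent of $\sum\beta_k\xi_k$, then $\xi_k$ is Gaussian whenever $\alpha_k\beta_k\ne0$.

**Proposition 1 (Equivalent models without sparsity).** Let $\theta$ satisfy Assumption 1. In normal scores, the entanglement maps of the models equivalent to $\theta$ are exactly the orthogonal matrices whose columns lie in $\mathcal F_{\rm rot}$. A factor satisfying (V2) or (V3) is alone in its class of $\approx$.

*Proof.* Work in normal scores and let $\hat\theta\sim_{\rm obs}\theta$. Call $g$ *additive* if $g(\hat u)-g(0)=\sum_k[g(\hat u_ke_k)-g(0)]$. By (2), $\phi\circ v$ is additive for every $\phi\in\mathcal W$, since additivity is linear and closed under pointwise convergence.

We will use one observation twice. If $s$ is regular and $s\circ v_j$ depends only on $\hat u_k$, then so does $v_j$. Indeed, $s'(v_j)\,\partial_lv_j=0$ for $l\ne k$, and $s'(v_j)\ne0$ on a dense set.

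*Step 1: under (V2) or (V3), $v_j$ depends on one coordinate.*

Under (V2), write $(s,\tilde s)\circ v_j=\sum_k\gamma_k(\hat u_k)$ with $C^1$ plane curves $\gamma_k$. Then

$$\gamma_k'(\hat u_k)=\partial_kv_j(\hat u)\,(s',\tilde s')(v_j(\hat u)).$$

So $\gamma_k'(y)$ and $\gamma_l'(y')$ are parallel for all $y,y'$ and all $k\ne l$. If two of the curves were nonconstant, all their derivatives would lie on a single line through the origin. Then $1,s,\tilde s$ would be dependent. So only one curve is nonconstant, and the observation applies.

Under (V3), let $u=v(\hat u)$ be one of the given points. Since $v$ is $C^1$ and $\nabla\phi(u)=0$,

$$\phi(v(\hat u+h))=\phi(u)+\tfrac12\Big(\sum_kA_{jk}(u)h_k\Big)^2+o(\|h\|^2).$$

Mixed second differences of an additive function vanish, so $A_{jk}(u)A_{jl}(u)=0$ for $k\ne l$. By continuity and invertibility, row $j$ of $A$ has exactly one nonzero entry at every point. By connectedness, its position is constant.

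*Step 2: a linear relation between statistics.*

For factors covered by Step 1 put $s_j=\mathrm{id}$. For the others take $s_j$ from (V1). Normalize $s_j(u_j)$ to have mean $0$ and variance $1$ in context $c_0$. In both cases

$$s_j(v_j(\hat u))=\sum_k\phi_{jk}(\hat u_k)$$

with $C^1$ functions $\phi_{jk}$. In the reference context these $d$ sums are independent and light-tailed. Their summands therefore have finite exponential moments, and we center them.

By Lemma 4, applied to each pair of sums, the functions $\phi_{1k},\dots,\phi_{dk}$ are proportional. Write $\phi_{jk}=L_{jk}\xi_k$, where $\xi_k(\hat u_k)$ has mean $0$ and variance $1$. If all $\phi_{jk}$ vanish, take $\xi_k=\mathrm{id}$. Comparing covariances gives $LL^\top=I$.

*Step 3: $v$ is orthogonal.*

Call a row or column of $L$ *simple* if it has one nonzero entry. By orthogonality, a nonzero entry lies in a simple row if and only if it lies in a simple column. For a simple row $j$, the observation and Lemma 3 give $v_j=\pm\hat u_k$.

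If column $k$ is not simple, the Darmois–Skitovich theorem shows that $\xi_k(\hat u_k)$ is Gaussian in every context. Hence so is $s_j(u_j)$ for each non-simple row $j$. Lemma 3, applied in the reference context, gives $\xi_k=\pm\mathrm{id}$ and $s_j=\pm\mathrm{id}$. So $v$ is an orthogonal matrix $O$.

Let $O'$ be the block of $O$ formed by the non-simple rows and columns. In any context, the corresponding true and learned coordinates are Gaussian with diagonal covariances $\Sigma$ and $\hat\Sigma$, and $\Sigma O'=O'\hat\Sigma$. Thus $O_{jk}\ne0$ forces $\Sigma_{jj}=\hat\Sigma_{kk}$. So every column of $O$ lies in $\mathcal F_{\rm rot}$.

*Step 4: converse.*

Let $O$ be orthogonal with columns in $\mathcal F_{\rm rot}$. After a permutation of its columns, it is block diagonal for $\approx$. On a class of size at least two, the conditional law is an isotropic Gaussian, and it remains one after an orthogonal map. So (1) with $v=O$ defines an equivalent model, with the complete graph.

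If the class of $j$ has at least two elements, one such model makes $v_j$ depend on two coordinates. Step 1 excludes this under (V2) or (V3). ∎

**Proof of Theorem 3.** By Proposition 1, $v=O$ is orthogonal with columns in $\mathcal F_{\rm rot}$. By Lemma 2, after relabeling, $\hat G=G$ and $O$ is preserving. Then $O^\top=O^{-1}$ is also preserving, so $O$ is block diagonal for $\sim$.

Each column is therefore supported in one class of the common refinement of $\sim$ and $\approx$. By invertibility, each such class supports as many columns as it has elements. Permuting columns within the classes of $\sim$ gives (5) and does not change $\hat G$.

Conversely, let $O$ satisfy (5). Step 4 gives an equivalent model. Each rotated mechanism involves only the common parents of its twin class. When $G^z$ is regularized, every set of latent parents is a union of twin classes, so it is preserved by $O$. Hence the new model follows $G$. ∎

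### 4.4 Examples

Call a density *log-gamma* if it is proportional to $\exp(by-Ce^{\kappa y})$ with $\kappa\ne0$.

**Corollary 2 (Markovian additive noise).** Let $T\ge2$ and $z^t=\mu(z^{t-1})+\epsilon^t$ for $t\ge2$, with $\mu\in C^2$, and regularize $G^z$. Assume the following.

- The noise coordinates are independent, with log-densities $\rho_j\in C^2$. Each $\rho_j''$ is nonzero on a dense set, and no coordinate is log-gamma.
- $D\mu$ is invertible at some point.
- The functions $\partial_j\mu_i$, $(i,j)\in G^z$, are linearly independent.

Then every equivalent model with $\|\hat G^z\|_0\le\|G^z\|_0$ recovers $G^z$ and the factors, up to relabeling, elementwise maps, and orthogonal maps among the normal scores of twins with Gaussian noise.

*Proof.* Take $c_0$ at time $2$. The image of $\mu$ contains an open box, so $\mu_j$ can be varied alone over an interval $J$. Taking difference quotients shows that $\rho_j'(\cdot-m)$ is a regular private statistic for each $m\in J$.

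Either two of these give (V2), or all the functions $\rho_j''(\cdot-m)$ are proportional. In the second case $\rho_j''$ has no zero, and the small increments of $\log|\rho_j''|$ do not depend on the base point. So $\rho_j''(y)=Ce^{\kappa y}$. The case $\kappa\ne0$ is excluded, so the noise is Gaussian and (V1) holds. By Proposition 1, classes of $\approx$ with at least two elements contain only factors with Gaussian noise.

In normal scores, $H^{t-1}=D_1\,D\mu\,D_2$ with $D_1,D_2$ diagonal. Their entries are nonzero constants on the Gaussian coordinates. The matrix $D_2$ is invertible, and in each context $D_1$ is invertible for some value of the current state. For $\alpha,\beta\in\mathcal F_{\rm rot}$, the identity $\alpha^\top H^{t-1}\beta\equiv0$ therefore gives $\tilde\alpha^\top D\mu\,\tilde\beta\equiv0$, where $\tilde\alpha,\tilde\beta$ are constant vectors with the same supports as $\alpha,\beta$. Linear independence gives (z), and Theorem 3 applies. ∎

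**Example 3 (The tail exponent is optimal).** Let $d=2$, $y_i=e^{z_i}$ and $S=y_1+y_2$. At time $1$, let $y_1,y_2$ be independent unit-scale gamma variables of shape $2$. Afterwards let them be conditionally independent unit-scale gamma variables with shapes

$$\lambda_1=y_1,\qquad\lambda_2=y_2+S^2,$$

evaluated at the previous time. The graph is lower triangular and has no twins.

Put $\hat z=(\log S,\ z_1-z_2)$, which is a diffeomorphism of $\mathbb R^2$. The sum and the ratio of independent gamma variables of equal scale are independent (see Lukacs, 1955), so $\hat z_1$ and $\hat z_2$ are conditionally independent. The law of $\hat z_1^t$ depends only on $\lambda_1+\lambda_2=S+S^2$, a function of $\hat z_1^{t-1}$. This gives an equivalent model with the same graph whose entanglement graph is complete.

On the other hand, $q=\sum_i(\lambda_iz_i-e^{z_i}-\log\Gamma(\lambda_i))$, and the image of $\lambda$ has nonempty interior. So each $z_i$ is a regular private statistic, and $\mathbb Ee^{|z_i|}<\infty$ at time $1$.

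The classes of $\approx$ are singletons. Otherwise $z_i$ would be a monotone polynomial of degree at most two in $u_i$, and hence Gaussian. The three Hessian entries $y_1$, $2Sy_1$ and $y_2+2Sy_2$ are nonzero, so the model is cancellation-free on $\mathcal F_{\rm rot}$. **Theorem 3 is therefore false if $\varepsilon=0$ is allowed.**

These three entries are also linearly independent. So one cannot simply delete the constraint $z^\tau=z$ from (SI-z), nor the parametric restriction on the learned model from [L, Theorem 5].

## 5. Related Work

**Mechanism sparsity.** The principle and the incomparability criterion come from Lachapelle et al. (2022). The model, the preserving maps and the strategy behind Lemma 2 come from [L]. Baumgartner et al. (2026) obtain a criterion of the same kind for the parameters of deterministic systems, where our independence argument is not available. Li et al. (2024) use sparsity to handle instantaneous effects, which we exclude.

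**Triangular maps and distinct targets.** Case 2 in the proof of Theorem 1 is the uniqueness of the rearrangement of Rosenblatt (1952) and Knothe (1957), which Xi and Bloem-Reddy (2023) used for identifiability. Liang et al. (2023) show that $d-1$ single-node interventions identify independent factors.

The closest work to Corollary 1 is Cao et al. (2026). From paired factual and interventional samples with distinct nonzero target patterns, they obtain a triangular map by sparsity and then remove the mixing by independence. Tolle et al. (2026) need only that hard interventions separate each pair of factors, when both models have Gaussian transitions. Theorems 1 and 2 need neither paired interventions nor Gaussianity, cover temporal graphs, and give the exact answer when neighborhoods coincide or parents are absent. The state-dependent rotations in Theorem 2 follow the idea of Hyvärinen and Pajunen (1999).

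**Variability without sparsity.** Condition (V3) is a one-factor form of the variability conditions of Hyvärinen et al. (2019) and Yao et al. (2022), and Step 1 uses their mixed-derivative idea. Condition (V2) is a nonparametric analogue of the multi-parameter case of Khemakhem et al. (2020). Those componentwise guarantees exclude homoscedastic Gaussian mechanisms. The affine guarantees of Khemakhem et al. and Tolle et al. allow such mechanisms but restrict the learned model to the same family. Proposition 1 allows all these types together and leaves the learned mechanisms unrestricted. Its Step 3 is the classical argument of linear ICA (Comon, 1994).

**Characterization theorems.** The proof of Lemma 4 begins with the entire-function method of Cramér (1936). Its first step shows that two summands are Q-independent in the sense of Kagan and Székely (2016). We have not found the rest of the argument, which shows that a smooth curve carrying such a pair is straight, in the literature.

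## 6. Conclusion

For every graph, the worst-case entanglement left by mechanism sparsity is exactly $V^\star$, and twins are the only graphical obstruction to complete disentanglement. Under separate variation the answer is exact for each individual model, including Markovian ones: only Gaussian twins can mix, and only by an orthogonal map.

Two questions remain. The no-cancellation conditions are sufficient, and we do not claim that they are necessary. We also do not classify the one-parameter families with heavier tails, among which Example 3 shows that new ambiguities occur.

## Appendix A. Proof of Lemma 4

In this appendix $a$ and $b$ are scalar variables. Put

$$M_k(a,b)=\mathbb E\,e^{af_k(T_k)+bg_k(T_k)},$$

and let $M_X,M_Y$ be the moment generating functions of $X,Y$. For real $a,b$, independence gives

$$\prod_kM_k(a,b)=M_X(a)M_Y(b)<\infty.\tag{6}$$

So each $M_k$ is finite on $\mathbb R^2$ and extends to an entire function, and (6) holds on $\mathbb C^2$.

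Center all summands. By Jensen's inequality, $M_k\ge1$ on $\mathbb R^2$. Choose one $\varepsilon$ that works for both centered sums and put $r=1+1/\varepsilon$. From $|ax|\le|x|^{1+\varepsilon}+|a|^r$ we get

$$|M_k(a,b)|\le M_X(\operatorname{Re}a)\,M_Y(\operatorname{Re}b)\le C\exp(|a|^r+|b|^r).$$

Fix $k$ and drop it from the notation. We may assume that $f$ and $g$ are both nonconstant. On $\mathbb R^2$ define

$$K(a,b)=\log M(a,b)-\log M(a,0)-\log M(0,b).$$

**Step 1: $K$ is a polynomial.** For real $b$ we have $M_Y(b)>0$. By (6), the zeros of $M(\cdot,b)$ lie in the zero set of $M_X$, which is discrete and does not depend on $b$. By the argument principle on a small circle, the multiplicity at each of these points is continuous in real $b$, hence constant.

So $M(\cdot,b)$ and $M(\cdot,0)$ are entire functions of order at most $r$ with the same zeros and multiplicities. By Hadamard's factorization theorem, their ratio is the exponential of a polynomial of degree at most $r$. Thus $K(\cdot,b)$ is a polynomial of degree at most $r$ for each real $b$. The same holds in the other variable, and Lagrange interpolation shows that $K$ is a polynomial in $(a,b)$.

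**Step 2: $K\ne0$.** Otherwise $f(T)$ and $g(T)$ are independent. Each of their laws has a nonzero absolutely continuous part, since each function has a nonzero derivative somewhere. So their joint law has one too. But the joint law is carried by a $C^1$ curve, which has Lebesgue measure zero. This is a contradiction.

Since $K(a,0)=K(0,b)=0$, we can write

$$\partial_bK(a,b)=\sum_{n\ge1,\ m\ge0}c_{nm}a^nb^m$$

with some $c_{nm}\ne0$. Put $\kappa(b)=\partial_b\log M(0,b)$ and $P_b(a)=\kappa(b)+\partial_bK(a,b)$. The polynomial $P_b$ is nonconstant for all but finitely many real $b$.

**Step 3: a differential equation.** Let $\mu_b$ and $\nu_b$ be the images under $f$ of the law of $T$ weighted by $e^{bg}$ and by $ge^{bg}$, respectively. Their Laplace transforms are $M(\cdot,b)$ and $\partial_bM(\cdot,b)=P_b\,M(\cdot,b)$. This identity extends to imaginary $a$, so uniqueness of Fourier transforms gives

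$$P_b(-\partial_x)\,\mu_b=\nu_b\tag{7}$$

in the sense of distributions.

When $P_b$ is nonconstant, (7) is a linear differential equation of order at least one with constant coefficients. Variation of constants then gives two facts. First, $\mu_b$ has a locally bounded density, because $\nu_b$ is a measure. Second, this density is $C^{s+1}$ on any open interval on which $\nu_b$ has a $C^s$ density.

By the first fact and Lemma 3, $f$ is a diffeomorphism onto an open interval $I$. So $f(T)$ has a continuous positive density $w$ on $I$, and $g=h\circ f$ with $h\in C^1(I)$. The densities of $\mu_b$ and $\nu_b$ are $w_b=e^{bh}w$ and $hw_b$.

Suppose $w,h\in C^s(I)$. By the second fact, $\log w+bh\in C^{s+1}(I)$ for two different values of $b$. Hence $w,h\in C^{s+1}(I)$. By induction both are smooth, and (7) becomes

$$h(x)-\kappa(b)=\sum_{n,m}c_{nm}\,b^m(-1)^n\,\frac{w_b^{(n)}(x)}{w_b(x)}\qquad(x\in I,\ b\in\mathbb R).\tag{8}$$

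**Step 4: $h$ is affine.** The ratio $w_b^{(n)}(x)/w_b(x)$ is a polynomial in $b$ of degree at most $n$, whose coefficient of $b^n$ is $h'(x)^n$. Let $N\ge1$ be the largest value of $n+m$ with $c_{nm}\ne0$, and put

$$Q(y)=\sum_{n+m=N}c_{nm}y^n.$$

This polynomial is nonconstant, since it is nonzero and every $n$ is at least $1$. The right side of (8) is a polynomial in $b$ whose coefficient of $b^N$ is $Q(-h'(x))$.

Subtract (8) at two points $x,x'\in I$. The left side no longer depends on $b$, so $Q(-h'(x))=Q(-h'(x'))$. Thus the continuous function $h'$ takes finitely many values on $I$ and is constant. Hence $g$ is an affine function of $f$. ∎
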